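# Limits of Causal Allocation for Duration-Differentiated Services with Nonlinear Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayyar, Negrete-Pincetic, Poolla and Varaiya showed that loads needing a fixed power for any $h$ slots of a common period can be served as well without a supply forecast as with one. We determine how far this extends when power is divisible and the output of a load in a slot is a concave function of its power. All loads still share one period and are indifferent to the order of the slots. For real-valued supplies and identical devices with a maximum rating, the result survives only if output is linear up to the rating.

We then study the largest fraction of every load's requirement that a causal policy can guarantee whenever an oracle could meet all requirements. For integer supplies of at most $P$ per slot, the worst case over fleets and horizons is $2^{-\Theta(\sqrt{\log P})}$. A $b$-bit forecast changes the exponent to $\Theta(\log P/(b+\sqrt{\log P}))$, as long as this ratio exceeds an absolute constant. Hence $\Theta(\log P)$ bits are necessary and sufficient for any fixed fraction in $(0,1)$. With $T$ slots and unbounded supply, the worst case is $\Theta(1/\sqrt T)$. With $N$ loads, unbounded supply and any horizon, it is exactly $1/N$. An exact forecast of the supply-duration curve removes the loss entirely.

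## I. Introduction

Wind and solar power must often be allocated before the rest of the day's production is known. A supplier of flexible loads therefore has two concerns: whether the supply will be adequate, and whether an adequate supply can be allocated correctly as it arrives.

For duration-differentiated (DD) loads, Nayyar et al. [1] removed the second concern. Least Laxity First serves every adequate supply profile [1, Theorem 2]. When the supply is inadequate, run-time purchases cost no more than those of an oracle [1, Theorem 3]. The same paper extends its allocation results to rate-constrained loads, and it suggests that the quantity worth forecasting is the supply-duration curve.

Two features of DD loads could explain these results. The loads treat all slots alike, and their output is proportional to their power up to a rating. Electrolyzers and computing loads can have the first feature without the second, since they lose efficiency when driven harder. We show that the first feature alone is far from enough, and we measure by how much.

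### A. Prior Work

*Optimal causal policies.* The results of [1] have been extended to a continuum of loads [2] and to rate-constrained services [3]. Evans, Tindemans and Angeli [4] give a related policy that minimizes the energy left unserved by a storage fleet. In these models, service is linear in power up to a limit.

*Limits of causal policies.* When deadlines differ, no causal policy serves all feasible instances [5], [6]. Chen et al. [7] bound the extra resources needed by a smoothed least-laxity rule. Li, Shetty, Poolla and Varaiya [8] define a price of causality for convex resources, bound it, and compute it in special cases. In online max-min allocation of heterogeneous items, $1/N$ is the optimal adversarial ratio [9].

Our hard instances borrow a familiar idea from that literature: one agent, identified too late, depends on an early item. Here that idea must be realized with a single commodity, known time-invariant loads and no differences in deadlines. We know of no earlier tight bounds in this setting.

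*Techniques.* Our allocation rule is a version of the composite-machine method of Gonzalez and Sahni [10], and of the shadow construction of Beiglböck and Juillet [11]. We count duration curves by the corridor argument of Kolmogorov and Tikhomirov [12]. Similar counts of rounded sorted vectors appear in offline optimization of symmetric norms [13], and Gupta, Moondra and Singh [14] prove nearly matching lower bounds in that setting.

### B. Main Contributions

Section III locates the boundary of the exact results of [1]. A forecast of the duration curve suffices for all concave loads (Theorem 1). Among rated curves, only the DD curve needs no forecast on real-valued supplies (Theorem 2).

Section IV measures the loss beyond that boundary. The main result, Theorem 3, gives the trade-off between peak supply, forecast length and guaranteed service, up to a constant factor in the exponent. Theorems 4 and 5 give the dependence on the number of loads and on the horizon. Theorem 6 gives the leading constant of the exponent in a range where the peak is superpolynomial in the horizon. Theorem 7 shows that the impossibility bounds in terms of peak and horizon hold even for identical devices.

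Section V concludes. The proofs are in the Appendix.

### Notation

Bold letters are vectors, $t$ and $s$ index slots, and $i$ and $j$ index loads. Logarithms have base 2 unless a base is shown. For a profile $\mathbf p\ge0$, let $Q_k(\mathbf p)$ be the sum that remains after deleting its $k$ largest entries, with $Q_k=0$ for $k\ge T$. Define

$$g_{\mathbf p}(m):=\sum_t\min(p_t,m)=\min_{k=0,1,\dots}\big(km+Q_k(\mathbf p)\big),\qquad m\ge0. \tag{1}$$

This function is concave and non-decreasing, and it depends only on the sorted profile, that is, on the duration curve.

## II. Problem Statement

### A. Serving loads with concave output curves

There are $T$ slots and a *fleet* of $N$ loads. Load $i$ has a requirement $h_i>0$ and an *output curve* $f_i:[0,\infty)\to[0,\infty)$. The curve is continuous, concave and non-decreasing, with $f_i(0)=0$. We often use two consequences: $f_i(\theta x)\ge\theta f_i(x)$ for $\theta\in[0,1]$, and $f_i$ is subadditive.

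An allocation of a profile $\mathbf p$ is an array $x_{it}\ge0$ with $\sum_i x_{it}\le p_t$. It *$\theta$-serves* the fleet if

$$\sum_t f_i(x_{it})\ge\theta h_i\qquad\text{for every } i.$$

When $\theta=1$ we say that it serves the fleet. The profile is *adequate* if some allocation serves the fleet. The curve $f_i(x)=\min(x,1)$ gives the loads of [1] with divisible power.

A *causal policy* knows the fleet and $T$, and it allocates slot $t$ using only $p_1,\dots,p_t$. It $\theta$-serves $\mathbf p$ if the allocation it produces on $\mathbf p$ $\theta$-serves the fleet.

**Problem 1.** For which output curves does a single causal policy serve every adequate profile?

### B. Guaranteed service and forecasts

A $b$-bit forecast is a message about the whole profile, sent before slot 1 by an oracle, that selects one of $2^b$ causal policies.

**Definition 1 (Guarantee).** Fix an integer $b\ge0$. The *$b$-bit guarantee* of a fleet on a set $\mathcal P$ of profiles is the supremum of those $\theta\in[0,1]$ for which there are $2^b$ causal policies such that each adequate $\mathbf p\in\mathcal P$ is $\theta$-served by at least one of them.

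Let $\rho_b(T,P)$ be the infimum of this guarantee over all fleets when $\mathcal P=\{0,1,\dots,P\}^T$. As in [1], supplies are integers, so $P$ is the peak in units of the smallest nonzero supply. Define $\rho_b(T,\infty)$ in the same way with $\mathcal P=[0,\infty)^T$.

**Problem 2.** How does the guarantee depend on $P$, $b$, $N$ and $T$?

## III. Adequacy Results

### A. Allocation with a known duration curve

Suppose the supplier has planned an allocation $x$ for a profile $\mathbf q$. The following rule carries out that plan on a different profile $\mathbf p$.

**Definition 2 (Sliding allocation).** Fix $\theta\in(0,1]$ and give each planned slot $s$ the weight $\omega_s=\theta$. Add an idle planned slot with supply zero, allocation zero and infinite weight. At each time $t$:

1. Lay the planned slots along $[0,\infty)$ in non-increasing order of $q_s$, with the idle slot last. Slot $s$ occupies an interval of length $\omega_s$.
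2. Let $w_s(\tau)$ be the length of its overlap with $[\tau,\tau+1]$. Choose the least $\tau\ge0$ with $\sum_s w_s(\tau)q_s\le p_t$.
3. Give load $i$ the power $\sum_s w_s(\tau)x_{is}$, and subtract $w_s(\tau)$ from $\omega_s$.

**Theorem 1 (Duration curves suffice).** *Suppose $x$ is an allocation of $\mathbf q$ that serves the fleet. Sliding allocation is causal, and it $\theta$-serves every profile $\mathbf p$ with $g_{\mathbf p}\ge\theta g_{\mathbf q}$.*

*Proof.* See Appendix B.

In particular, knowing the sorted profile is as good as knowing the profile. This confirms the suggestion of [1] for all concave loads.

### B. Curves that need no forecast

**Example 1.** Two loads have the curve $f(x)=\min(3x,\,x+2,\,4)$ and requirements $(8,4)$. The profile $(2,4,0)$ is adequate, but only if load 1 receives all of slot 1. The profile $(2,1,1)$ is also adequate, with splits $(1,1)$, $(1,0)$ and $(2/3,1/3)$. If slot 1 goes to load 1, however, 8 units of output remain, and the last two slots of this profile yield at most 6. No causal policy serves both profiles.

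Call a nonzero output curve *rated* if it is eventually constant. After a change of units, such a curve increases strictly on $[0,1]$ and equals 1 on $[1,\infty)$.

**Theorem 2 (Rigidity).** *Let $f$ be a rated curve in these units, and allow real-valued supplies. The following are equivalent.*

*(a) $f(x)=\min(x,1)$.*

*(b) For every horizon and every fleet whose loads all have curve $f$, some causal policy serves all adequate profiles.*

*(c) Statement (b) holds for the two-load fleets with requirements $(k+1,k)$, $k=1,2,\dots$.*

*Proof.* See Appendix C.

**Remark 1.** An oracle buys no supplemental power on an adequate profile. Thus, for every other rated curve, the equality of run-time and oracle purchases in [1, Theorem 3] also fails.

## IV. The Supplier's Guarantee

### A. Peak supply and forecast length

**Theorem 3 (Peak and forecast).** *Let $P\ge2$, and let $z>0$ solve $z(z+b)=\log P$.*

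*(a) For every $T$, $\rho_b(T,P)\ge2^{-2z-1}$. If $b\ge1$, then also $\rho_b(T,P)\ge P^{-1/b}$.*

*(b) There is an absolute constant $z_0$ such that $\rho_b(T,P)\le2^{-z/7}$ whenever $z\ge z_0$ and $T\ge P$.*

*(c) For all sufficiently large $P$ and all $T\ge P$,*

$$2^{-2\sqrt{\log P}-1}\le\rho_0(T,P)\le2^{-0.8\sqrt{\log P}}.$$

*Proof.* See Appendix D.

The number $z$ is within a factor of two of $\log P/(b+\sqrt{\log P})$. A forecast of $O(\sqrt{\log P})$ bits therefore leaves the order of the exponent unchanged. Any fixed fraction in $(0,1)$ takes $\Theta(\log P)$ bits in the worst case.

The square root arises as follows. Draw a duration curve as a staircase on logarithmic axes of duration and energy, with steps whose ratio is a power of $n$. A peak of $P$ leaves room for about $\log P/\log n$ steps, and so for exponentially many mutually incomparable staircases. We attach to each staircase a load that can be served by every staircase except its own. That load depends on the first slot, when the supplier cannot yet identify it. There is room for $n$ such loads when $\log n$ is of order $\sqrt{\log P}$.

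### B. Number of loads and horizon

**Theorem 4 (Number of loads).** *Splitting each slot equally among $N$ loads $(1/N)$-serves every adequate profile. Conversely, for every $N\ge2$ and $\varepsilon>0$, there are $T$, $P$ and $N$ loads with curves*

$$f_i(x)=\min(x,m_i)+\varepsilon_ix,\qquad 0<\varepsilon_i\le\varepsilon,$$

*whose guarantee on $\{0,\dots,P\}^T$, without a forecast, is at most $1/N+\varepsilon$.*

*Proof.* See Appendix E.

With $\varepsilon_i=0$, these are the rate-constrained loads of [1]. An arbitrarily small slope above the rating thus moves the worst-case guarantee from 1 to $1/N$.

**Theorem 5 (Horizon).** *For every $T\ge16$ and every $b\ge0$,*

$$\frac1{8\sqrt T}\le\rho_b(T,\infty)\le\frac2{\sqrt T-3}.$$

*Proof.* See Appendix F.

**Theorem 6 (Leading constant).** *Let $T\to\infty$, and let $P=P(T)$ be such that $R:=\log P/\log T$ satisfies $R\to\infty$ and $\log R=o(\log T)$. Then*

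$$\log\frac1{\rho_0(T,P)}=(1+o(1))\sqrt{\log T\cdot\log R}.$$

*Proof.* See Appendix G.

### C. Identical devices

**Theorem 7 (One curve).** *The upper bounds on $\rho_b$ in Theorems 3, 5 and 6 remain true if the infimum is restricted to fleets whose loads share one rated, piecewise linear curve and differ only in their requirements.*

*Proof.* See Appendix H.

**Remark 2.** For $b=0$, the impossibility bounds also apply to randomized policies judged by each load's expected output. Replacing a random allocation by its mean preserves causality and, by concavity, does not lower that output.

**Remark 3.** Suppose a causal policy serves $\alpha\mathbf p$ whenever $\mathbf p\in\mathcal P$ is adequate, where $\alpha\ge1$. Dividing its allocations by $\alpha$ gives a guarantee of $1/\alpha$. Our impossibility bounds therefore also bound from below the factor by which generation must be overbuilt to replace a forecast.

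## V. Conclusions and Future Work

The forecast-free operation established in [1] depends on linear output as well as on a common service period. For concave loads, the duration curve still contains all the information needed for allocation. Without that information, the worst-case guarantee vanishes at the rates given above.

Three matters remain open. The constant in Theorem 3(c) lies between $0.8$ and $2$. The policies behind Theorems 3 and 6 choose representative adequate profiles, and we have not shown how to find these efficiently. Finally, the hard fleets use widely separated scales, so better guarantees should be sought for curves whose efficiency varies little.

## Appendix

### A. Preliminary Results on Hard Fleets

A *cell* is a pair of integers $(u,v)$ with $1\le u\le\bar U$ and $0\le v\le\bar V$. We say that $(u',v')$ *covers* $(u,v)$ if $u'\ge u$ and $v'\ge v$.

Consider $r$ groups of $n$ loads each. A *selection* $J$ contains one load from each group. A *design of width $\kappa$* gives each load $i$ a set $O_i$ of at most $\kappa$ cells. It also gives each selection $J$ a set $S_J$ of cells, with at most one cell for each $u$ and at most $\kappa$ cells for each $v$. Two conditions must hold.

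- **(D1)** Each load $i\notin J$ can be assigned to a cell of $S_J$ that covers a cell of $O_i$, with at most $n$ loads assigned to each cell.
- **(D2)** If $j\in J$, no cell of $S_J$ covers a cell of $O_j$.

**Lemma 1.** *Given such a design and integers $A,B\ge2$, put*

$$T_0=\sum_{u=0}^{\bar U}A^u,\qquad W=2\kappa nA^{\bar U}B^{\bar V+1},\qquad \lambda=\frac{\kappa}{A-1}+\frac{2\kappa^2n}{B-1}.$$

*There is a fleet of $rn$ loads with piecewise linear curves and unit requirements whose $b$-bit guarantee on $\{0,\dots,P\}^T$ is at most $2^{b/r}/n+\lambda$, for all $T\ge T_0$ and $P\ge rW$.*

*Proof.* Define

$$m_{u,v}=A^{\bar U-u}B^v,\qquad \phi_{u,v}(x)=\frac{\min(x,m_{u,v})}{A^um_{u,v}},\qquad f_i(x)=\frac xW+\sum_{(u,v)\in O_i}\phi_{u,v}(x).$$

Thus $\phi_{u,v}$ is a DD service of rate $m_{u,v}$ and duration $A^u$, normalized to unit output.

The profile $\mathbf p^J$ begins with one slot of supply $rW$. For each $(u,v)\in S_J$, it then has a block of $A^u$ slots with supply $nm_{u,v}$. All remaining slots have supply zero. The blocks contain total energy at most

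$$\kappa nA^{\bar U}\sum_{v\le\bar V}B^v\le W/B.$$

Hence $\mathbf p^J\in\{0,\dots,P\}^T$.

*Adequacy.* Give $W$ to each load of $J$ in slot 1, which serves it. Give a load assigned to $(u',v')$ the power $m_{u',v'}$ throughout that block. If $(u',v')$ covers $(u,v)\in O_i$, the term $\phi_{u,v}$ yields $\min(A^{u'-u},B^{v'-v})\ge1$. By (D1), $\mathbf p^J$ is adequate.

*Loads of $J$ depend on slot 1.* Let $j\in J$ receive $y_j$ in slot 1. Its linear term yields at most $y_j/W+1/B$ in total.

Fix $(u,v)\in O_j$. Through $\phi_{u,v}$, slot 1 yields at most $A^{-u}$, and the whole block $(u',v')$ yields at most $\min(A^{u'-u},nB^{v'-v})$. Slot 1 and the blocks with $u'<u$ therefore yield at most $1/(A-1)$ together. Every other block has $v'<v$ by (D2), so these yield at most $\kappa n/(B-1)$ together. Summing over $O_j$, the output of load $j$ is at most $y_j/W+\lambda$.

*Counting.* Suppose $2^b$ policies achieve $\theta>\lambda$, and let $\theta'=\theta-\lambda$. Each policy makes the same first-slot allocation on all the profiles $\mathbf p^J$. At most $r/\theta'$ loads receive $\theta'W$ or more in that slot. By the arithmetic-geometric mean inequality, at most $(1/\theta')^r$ selections consist only of such loads. All $n^r$ selections must be handled, so $n^r\le2^b(1/\theta')^r$. This gives $\theta'\le2^{b/r}/n$. ∎

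**Lemma 2 (Staircases).** *Let $U,V,r,n\ge1$ and $A,B\ge2$ be integers with $n\le\binom{U+V}{U}/(UV+1)$. Suppose*

$$T\ge\sum_{u=0}^{rU}A^u,\qquad P\ge P_0:=2rnU\,A^{rU}B^{r(V+2)}.$$

*Then*

$$\rho_b(T,P)\le\frac{2^{b/r}}n+\frac U{A-1}+\frac{2U^2n}{B-1}. \tag{2}$$

*In particular, the choice $A=Un+1$, $B=2U^2n^2+1$ gives $\rho_b(T,P)\le3\cdot2^{b/r}/n$.*

*Proof.* There are $\binom{U+V}U$ non-increasing sequences $\mathbf w\in\{0,\dots,V\}^U$, and their sums take $UV+1$ values. Choose $n$ sequences with the same sum, and let them label the loads of a group. Load $\mathbf w$ has the set

$$O_{\mathbf w}=\{(u,w_u+1):1\le u\le U\}.$$

When selected, it contributes the cells $\{(u,w_u):1\le u\le U\}$ to $S_J$.

If $\mathbf w'\ne\mathbf w$, equality of the sums gives some $u$ with $w_u\ge w'_u+1$. This proves (D1) within the group. If $u'\ge u$, then $w_{u'}<w_u+1$. This proves (D2) within the group.

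Translate all cells of group $\gamma\in\{0,\dots,r-1\}$ by $\big(\gamma U,\,(r-1-\gamma)(V+2)\big)$. Different groups now have disjoint ranges in both coordinates, in opposite orders. No cell of one group covers a cell of another. We obtain a design of width $U$ with $\bar U=rU$ and $\bar V+1=r(V+2)$, and Lemma 1 applies. ∎

### B. Proof of Theorem 1

The sum $\sum_sw_s(\tau)q_s$ is continuous and non-increasing in $\tau$, and it is eventually zero. The rule is therefore well defined, causal and within the supply.

Let $G(m)=\sum_s\omega_s\min(q_s,m)$, with the idle slot omitted. Let $H(m)$ be the sum of $\min(p_t,m)$ over the real slots not yet allocated. Initially $G\le H$. We show that each step preserves this inequality.

Let $\alpha$ and $\beta$ be the smallest and largest $q_s$ with $w_s(\tau)>0$. The overlaps sum to one, so $\alpha\le p_t$. For $m\le\alpha$, both $G(m)$ and $H(m)$ fall by $m$. For larger $m$ there are two cases.

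- If $\tau=0$, no weight remains on slots with $q_s>\alpha$. The new $G$ is constant on $[\alpha,\infty)$, while the new $H$ is non-decreasing.
- If $\tau>0$, then $p_t=\sum_sw_s(\tau)q_s\le\beta$. For $m\ge\beta$, both functions fall by $p_t$. No weight remains on slots with $\alpha<q_s<\beta$. On $[\alpha,\beta]$ the new $G$ is therefore affine, the new $H$ is concave, and the inequality holds at both ends.

Thus $G\le H$ throughout. At the end $H=0$, so every slot with $q_s>0$ has used its whole weight $\theta$. By Jensen's inequality, load $i$ produces at least $\sum_sw_s(\tau)f_i(x_{is})$ at each step. Its total output is at least $\theta\sum_sf_i(x_{is})\ge\theta h_i$. ∎

### C. Proof of Theorem 2

*(a) implies (b).* This is the divisible form of [1, Theorem 2], and it follows from Theorem 1. We may assume that an adequate profile exists, so that $h_i\le T$. Put $x_{is}=\min(1,(h_i-s+1)^+)$ and $d_s=\sum_ix_{is}$. This allocation of $\mathbf d$ serves the fleet, and $Q_k(\mathbf d)=\sum_i(h_i-k)^+$.

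On any adequate $\mathbf p$, load $i$ must receive at least $(h_i-k)^+$ energy outside any $k$ slots. Hence $Q_k(\mathbf p)\ge Q_k(\mathbf d)$ for all $k$. By (1), $g_{\mathbf p}\ge g_{\mathbf d}$, and Theorem 1 applies.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Suppose (a) fails. By concavity, $\delta:=f(1/2)>1/2$. Let $\psi$ be the inverse of $f$ on $[0,1]$. It is convex and strictly increasing, so there is $v\in(0,1)$ at which $\psi'(v)$ exists and is positive. For large $n$, put $k=\lfloor vn\rfloor$ and

$$c=\psi\Big(\frac{k+1-\delta}n\Big)+\psi\Big(\frac{k-\delta}n\Big).$$

Expansion at $v$ gives $n\big(c-2\psi(k/n)\big)\to\psi'(v)(1-2\delta)<0$. Fix $n$ with $c<2\psi(k/n)$, and let $T=n+1$.

Consider first the profile with supply 1 in slot 1, supply 2 in the next $k$ slots, and zero afterwards. It is adequate for requirements $(k+1,k)$. Load 1 needs full output in every nonzero slot, so a policy that serves this profile gives it all of slot 1.

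The profile $(1,c,\dots,c)$ is also adequate: split slot 1 equally, and split each later slot according to the two terms of $c$. But once slot 1 has gone to load 1, each load still needs output $k$ from $n$ slots. By Jensen's inequality, this takes total energy at least $2n\psi(k/n)>nc$. Hence (c) fails. ∎

### D. Proof of Theorem 3

**Part (a).** Fix a fleet and an integer $V\ge\max(b,1)$. Let $B=P^{1/V}$. Every adequate profile is nonzero, so we may define

$$c_j(\mathbf p)=\big\lfloor\log_Bg_{\mathbf p}(B^j)\big\rfloor,\qquad j=0,\dots,V.$$

Since $g_{\mathbf p}(m)\le g_{\mathbf p}(Bm)\le Bg_{\mathbf p}(m)$, each increment $c_{j+1}-c_j$ is 0 or 1. Group the adequate profiles by their sequence of increments. There are at most $2^V$ classes. In each class choose a representative $\mathbf q$ that minimizes $c_0$.

We claim that $g_{\mathbf p}\ge g_{\mathbf q}/B$ for every $\mathbf p$ in the class of $\mathbf q$. By the choice of $\mathbf q$, we have $c_j(\mathbf p)\ge c_j(\mathbf q)$ for all $j$. Take $m\in[B^j,B^{j+1}]$, and write $c=c_j(\mathbf q)$.

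- If the increment is 0, monotonicity gives $g_{\mathbf q}(m)<B^{c+1}$ and $g_{\mathbf p}(m)\ge B^c$.
- If it is 1, we use that $g(m)/m$ is non-increasing. Comparison at $B^j$ gives $g_{\mathbf q}(m)<mB^{c+1-j}$. Comparison at $B^{j+1}$ gives $g_{\mathbf p}(m)\ge mB^{c-j}$.

Both functions are linear on $[0,1]$, because supplies are integers, and both are constant on $[P,\infty)$. The claim follows.

Divide the representatives into $2^b$ lists, each of length at most $M=2^{V-b}$. The forecast names the list containing the representative of $\mathbf p$. The policy gives the supply $\mathbf p/M$ to each representative in that list, runs sliding allocation for each with $\theta=1/(BM)$, and adds the allocations. For the correct representative,

$$g_{\mathbf p/M}\ge g_{\mathbf p}/M\ge g_{\mathbf q}/(BM).$$

Theorem 1 and monotonicity of the curves give

$$\rho_b(T,P)\ge P^{-1/V}2^{-(V-b)}.$$

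The choices $V=b+\lceil z\rceil$ and $V=b$ prove the two bounds.

**Parts (b) and (c).** Apply Lemma 2 with

$$U=V=K,\qquad n=\Big\lfloor\tbinom{2K}K\big/(K^2+1)\Big\rfloor,\qquad A=Kn+1,\qquad B=2K^2n^2+1.$$

As $K\to\infty$, both $\log n$ and $\log A$ equal $2K+O(\log K)$, and $\log B=4K+O(\log K)$. Using $\log r\le r$, we obtain, uniformly in $r$,

$$\log P_0\le r\big(6K^2+O(K\log K)\big)\le6.1\,rK^2$$

for large $K$. The required horizon is at most $2A^{rK}\le P_0$. Therefore, if $K$ is large, $6.1\,rK^2\le\log P$ and $T\ge P$, then

$$\log\rho_b(T,P)\le b/r-2K+O(\log K). \tag{3}$$

For (b), take $K=\lfloor z/6.1\rfloor$ and $r=\lfloor b/K\rfloor+1$. Then $b/r<K$, and $6.1\,rK^2\le z(b+K)\le\log P$. The right side of (3) is at most $-K+O(\log K)$, which is below $-z/7$ for large $z$.

For (c), take $r=1$ and $K=\lfloor\sqrt{\log P/6.1}\rfloor$, and use $2/\sqrt{6.1}>0.8$. The other inequality in (c) is part (a). ∎

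### E. Proof of Theorem 4

If $x$ is an allocation of $\mathbf p$ that serves the fleet, then $f_i(p_t/N)\ge f_i(p_t)/N\ge f_i(x_{it})/N$. This proves the first claim.

For the second, take $r=\kappa=1$, $n=N$, $O_i=\{(i,N-i)\}$ and $S_{\{j\}}=\bigcup_{i\ne j}O_i$. No one of these $N$ cells covers another, so (D1) and (D2) hold. Lemma 1 bounds the guarantee by $1/N+\lambda$.

Let $m_i=m_{i,N-i}$, and multiply the curve and the requirement of load $i$ by $A^im_i$. The curve becomes $\min(x,m_i)+\varepsilon_ix$, where $\varepsilon_i=A^im_i/W\le1/B$. Large $A$ and $B$ make both $\lambda$ and $\varepsilon_i$ at most $\varepsilon$. ∎

### F. Proof of Theorem 5

**Impossibility.** Apply (2) with $r=1$, $U=2$ and $A=\lfloor\sqrt T\rfloor-1$, so that $1+A+A^2\le T$. Taking $V$ large allows $n$ to be arbitrarily large, and $B$ can then be arbitrarily large. The bound tends to $2/(A-1)\le2/(\sqrt T-3)$.

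**A policy without a forecast.** Normalize $h_i=1$, assume that an adequate profile exists, and put $k=4\sqrt T\ge8$. Each $f_i$ reaches $1/T$, so we can choose $\xi_i>0$ with $f_i(\xi_i)=1/(2T)$. Choose $\eta_i$ with $f_i(\eta_i)=1/(2k)$, and set $\eta_i=\infty$ if there is no such point. Number the loads so that $\sigma_i=\eta_i/\xi_i$ is non-increasing.

The policy divides each slot's supply into two halves.

- The first half is offered to loads $1,2,\dots,N$ in that order. Load $i$ takes as much as it can, subject to a limit of $\xi_i/4$ per slot and a quota of $k\xi_i/16$ over the period.
- The second half goes to load $N$ until it has received energy $\eta_N$ from this half, then to load $N-1$ until it has received $\eta_{N-1}$, and so on.

Let $x$ be an allocation of $\mathbf p$ that serves the fleet. For every $y\ge0$,

$$f_i(y)\le\frac1{2T}+\frac1{2k}\Big(\min\Big(\frac y{\xi_i},1\Big)+\frac y{\eta_i}\Big).$$

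This follows by considering $y\le\xi_i$, $\xi_i<y\le\eta_i$ and $y>\eta_i$. Summing over the slots shows that each load satisfies at least one of

$$\sum_t\min(x_{it},\xi_i)\ge k\xi_i/2,\qquad\sum_tx_{it}\ge k\eta_i/2.$$

Let $I$ be the set of loads satisfying the first inequality. Put $X=\sum_{i\in I}\xi_i$ and $Y=\sum_{i\notin I}\eta_i<\infty$. Then

$$g_{\mathbf p}(X)\ge kX/2,\qquad\sum_tp_t\ge kY/2\ge4Y. \tag{4}$$

Fix a load $j$, and let $\Xi=\sum_{i\le j}\xi_i$.

*Case $\Xi\le2X$.* Suppose load $j$ does not fill its quota from the first half. It then receives the full $\xi_j/4$ in fewer than $k/4$ slots. In every other slot, the entire first half goes to loads $1,\dots,j$, whose quotas total $k\Xi/16$. Hence

$$\sum_t\min(p_t/2,\,\Xi/4)<\frac k4\cdot\frac\Xi4+\frac{k\Xi}{16}=\frac{k\Xi}8.$$

The left side equals $g_{\mathbf p}(\Xi/2)/2$. By concavity and (4), this is at least $k\Xi/8$, a contradiction.

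So the quota is filled, at powers below $\xi_j$. At these powers $f_j(y)\ge y/(2T\xi_j)$. The output is at least $k/(32T)=1/(8\sqrt T)$.

*Case $\Xi>2X$.* The loads $i\le j$ outside $I$ have $\sum\xi_i>X$. By the ordering, $\sigma_j$ is finite and $Y\ge\sigma_jX$. Therefore

$$\sum_{i\ge j}\eta_i\le Y+\sigma_jX\le2Y\le\tfrac12\sum_tp_t.$$

Load $j$ thus receives energy $\eta_j$ from the second half. By subadditivity, its output is at least $f_j(\eta_j)=1/(8\sqrt T)$. ∎

### G. Proof of Theorem 6

Put $a=\sqrt{\log T\cdot\log R}$. The hypotheses imply that $a=o(\log T)$, $\log R=o(a)$ and $\log\log T=o(a)$. Fix $\varepsilon\in(0,1)$.

**Policy.** Let $A=\lceil2^a\rceil$, $B=2^{\varepsilon a}$, $U=\lceil\log T/a\rceil$ and $V=\lfloor\log_B(TP)\rfloor$. Let $\mathcal K=\{0,A,A^2,\dots\}$. Since $A^U\ge T$, only the first $U$ elements of $\mathcal K$ can have $Q_k\ne0$.

For these $U$ elements, record $\lfloor\log_BQ_k(\mathbf p)\rfloor$, or $-1$ if $Q_k(\mathbf p)=0$. The record is a non-increasing sequence in $\{-1,\dots,V\}$. The number of possible records is at most $M=\binom{U+V+1}U$. Since $V\le(1+R)U/\varepsilon$,

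$$\log M\le U\big(\log R+O_\varepsilon(1)\big)=(1+o(1))a.$$

Choose one adequate representative for each record that occurs among adequate profiles. If $\mathbf q$ represents $\mathbf p$, then $Q_k(\mathbf q)\le BQ_k(\mathbf p)$ for all $k\in\mathcal K$. For any integer $k\ge0$, let $k'$ be the least element of $\mathcal K$ with $k'\ge k$. Then $k'\le Ak$, and (1) gives

$$g_{\mathbf q}(m)\le k'm+Q_{k'}(\mathbf q)\le Akm+BQ_k(\mathbf p)\le\max(A,BM)\big(km+Q_k(\mathbf p/M)\big).$$

Minimizing over $k$ yields $g_{\mathbf p/M}\ge g_{\mathbf q}/\max(A,BM)$. Run sliding allocation for all representatives in parallel, each on the supply $\mathbf p/M$. Theorem 1 gives

$$\log\big(1/\rho_0(T,P)\big)\le(1+\varepsilon+o(1))a.$$

**Impossibility.** In Lemma 2, take

$$r=1,\qquad n=\lfloor2^{(1-\varepsilon)a}\rfloor,\qquad U=\lfloor\log T/a\rfloor,\qquad V=\lfloor RU/3\rfloor,$$

with $A=Un+1$ and $B=2U^2n^2+1$. We check its three conditions for large $T$.

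First, $\binom{U+V}U\ge(R/3)^U=2^{(1-o(1))a}$ and $UV+1=2^{o(a)}$, so $n$ is admissible.

Second, $\log A=(1-\varepsilon+o(1))a$, so the required horizon is at most $2A^U\le T$.

Third, $\log A\le a$ and $\log B\le2a$, so

$$\log P_0\le\log T+\tfrac23R\log T+O(a)\le\log P.$$

Hence $\rho_0(T,P)\le3/n$. Letting $\varepsilon\to0$ in the two bounds completes the proof. ∎

### H. Proof of Theorem 7

All these upper bounds come from fleets built in Lemma 1. Take such a fleet, with curves $f_1,\dots,f_N$, unit requirements and supplies at most $P$. Replacing $f_i(x)$ by $f_i(\min(x,P))$ changes no feasible output. There is then a constant $C$ with $f_i(x)\le C\min(x,1)$ for all $i$ and $x$.

For a large integer $\Lambda$, put $n_i=\Lambda^{2(N-i)}$ and

$$f(x)=\sum_{j=1}^N\Lambda^jf_j(n_jx).$$

This curve is rated and piecewise linear. Replace load $i$ by a group of $n_i$ loads, each with curve $f$ and requirement $\Lambda^i$.

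For $0\le X\le P$,

$$f_i(X)\le\Lambda^{-i}f(X/n_i)\le f_i(X)+NCP/\Lambda. \tag{5}$$

Indeed, a term with $j<i$ contributes at most $C\Lambda^{j-i}$. A term with $j>i$ contributes at most $CP\Lambda^{i-j}$.

By the first inequality in (5), sharing each original allocation equally within its group shows that adequate profiles remain adequate.

Conversely, take a policy for the new fleet, and give original load $i$ the total power $X$ received by its group in each slot. By concavity, the average output in the group is at most $f(X/n_i)$. By the second inequality in (5), if the new policy $\theta$-serves a profile, the induced policy $(\theta-TNCP/\Lambda)$-serves it. The same forecast messages can be used for both fleets. Letting $\Lambda\to\infty$ proves the theorem. ∎
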